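# A Short Convergence Proof, with a Correction, for Exterior-point Sparse and Low-rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver NExOS of Das Gupta, Stellato and Van Parys handles sparsity and rank constraints by running Douglas–Rachford splitting on a sequence of penalized problems. Its main theorem says that each warm-started run converges linearly to a locally unique minimum. We show that the constants in that theorem exist only when the feasible set is locally convex, and that its conclusion is false for certain $2\times2$ rank-one problems. We then give a short proof of the full conclusion for every locally convex instance. These include all the sparse problems admitted by the original hypotheses. The same proof covers curved sets, including rank constraints, under a second-order condition. It uses the expansion of a square, a nearest-point comparison and compactness.

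## 1 Introduction

We consider the problem

$$\text{minimize } F(x):=f(x)+\tfrac{\beta}{2}\|x\|^2\quad\text{subject to } x\in\mathcal X. \tag{$\mathcal P$}$$

Here $\mathcal X$ is a nonempty closed subset of a Euclidean space $\mathbf E$, the function $f$ is strongly convex and smooth, and $\beta>0$. NExOS [1] replaces $(\mathcal P)$ by

$$\text{minimize } \Phi_\mu(x):=F(x)+\tfrac1{2\mu}\operatorname{dist}^2(x,\mathcal X) \tag{$\mathcal P_\mu$}$$

for $\mu=\mu_{\rm init},\rho\mu_{\rm init},\rho^2\mu_{\rm init},\dots$. For each $\mu$ it iterates a Douglas–Rachford operator $\mathbb T_\mu$ with proximal parameter $\gamma$, starting from the output of the previous run.

**The convergence theorem.** Let $\bar x$ be a strict local minimum of $(\mathcal P)$ at which $\mathcal X$ is prox-regular. Theorem 1 of [1] is phrased in terms of constants $r_{\max},\mu_{\max}>0$ such that $\Phi_\mu$ is strongly convex on the open ball $B(\bar x;r_{\max})$ for all $\mu\le\mu_{\max}$. For $\mu_{\rm init}\le\mu_{\max}$, and for $\gamma$ and a tolerance $\epsilon$ below positive thresholds, it asserts that some $\rho\in(0,1)$ has the following property.

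> **(C)** Let $\mu$ be any parameter in the sequence, and start the run for $\rho\mu$ at an $\epsilon$-approximate fixed point of $\mathbb T_\mu$. Then the iterates $z^n$ converge linearly to $z_{\rho\mu}$, the only fixed point of $\mathbb T_{\rho\mu}$ in $B(\bar x;r_{\max})$. The iterates $x^n,y^n$ converge linearly to $\operatorname{prox}_{\gamma f}(z_{\rho\mu})$, the only local minimum of $\Phi_{\rho\mu}$ in that ball.

**A necessary correction.** In this generality the statement is false (Theorem 2), so it cannot be proved as printed. The error is in the second step of [1, Appendix B.2]. The neighborhood of convexity taken there from [12, Theorem 5.2] depends on $\mu$, but it is used as if it did not. We prove (C) for every instance in which the constants $r_{\max},\mu_{\max}$ exist, and for many in which they do not.

### 1.1 Related work

**The original analysis.** The only earlier argument for (C) that we know of is the one in [1]. It goes through the convexity of Moreau envelopes of prox-regular functions [12], the Lipschitz continuity of projections [14], and a convex extension of the penalty. It then uses the contraction of reflected resolvents [7], the Lipschitz dependence of $\mathbb T_\mu$ on $\mu$, and a local fixed point theorem. Our convergence proof needs none of these.

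**Douglas–Rachford splitting.** The identity that we expand goes back to Lions and Mercier [11]. Guo, Han and Yuan [8] and Dao and Phan [3] let the strong convexity of one summand offset the weak convexity of the other; see also [4]. These works are the closest to ours in method. Proposition 1 is a local form of their idea, with a quadratic form in place of a scalar modulus and with constants independent of $\mu$. Other nonconvex analyses include [10, 16] and, for ADMM, [17]. Local reductions to convex pieces appear in [2, 9].

**Penalties and second-order conditions.** Our existence argument for penalized minima is the classical one of Fiacco and McCormick [5]. Our curvature assumption is a split form of Rockafellar's variational strong convexity [15], which is closely tied to tilt stability [13, 6].

### 1.2 Contributions

Our main contribution is a self-contained proof of (C) under one curvature assumption (Theorem 1). The assumption holds automatically whenever the constants of [1] exist. In that case we obtain more than (C), since any $\rho$ and any starting point in the ball will do. We also show that all sparse problems fall into this case, that nondegenerate low-rank problems satisfy the assumption, and that (C) can fail for degenerate ones.

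**Organization of the paper.** Section 2 rewrites the iteration, and §3 states the convergence results. Section 4 treats sparse and low-rank problems, and §5 concludes. The whole proof of Theorem 1 is Appendix A. Appendix B concerns only its scope.

## 2 Our approach

Write $\Pi(x)$ for the set of points of $\mathcal X$ nearest to $x$. For $p\in\mathcal X$, the proximal normal cone is
$$N(p)=\{v : p\in\Pi(p+sv)\text{ for some }s>0\}.$$
Put $\kappa=1/(1+\beta\gamma)$, $t=\gamma\kappa+\mu$ and $\theta=\mu/t$. One inner step of NExOS is

$$\begin{gathered}x=\operatorname{prox}_{\gamma f}(z),\qquad \tilde y=\kappa(2x-z),\qquad p\in\Pi(\tilde y),\\ y=\theta\tilde y+(1-\theta)p,\qquad z^+=z+y-x.\end{gathered}\tag{1}$$

The possible values of $z^+$ form $\mathbb T_\mu(z)$, and our results hold for every choice of $p$. The step from $z^n$ produces $x^{n+1},y^{n+1},z^{n+1}$.

We keep track of the normal vector $v=(\tilde y-p)/t$. It satisfies $y=p+\mu v$ and $\tilde y=y+\gamma\kappa v$. Dividing the second equation by $\kappa$ shows that every step solves

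$$\begin{gathered}z=x+\gamma\nabla f(x),\qquad y=p+\mu v,\qquad p\in\mathcal X,\quad v\in N(p),\\ z-z^+=x-y=\gamma\big(\nabla f(x)+\beta y+v\big).\end{gathered}\tag{2}$$

This system contains neither the distance function nor $1/\mu$, so its solutions can be compared uniformly in $\mu$.

Call $x$ *$\mu$-stationary* if $v=-\nabla F(x)$ and $p=x-\mu v$ satisfy $p\in\mathcal X$ and $v\in N(p)$. Equivalently, $x$ belongs to a solution of (2) with $z^+=z$.

## 3 Convergence analysis

We begin with the definition and the two assumptions used in [1].

**Definition 1 (Local minimum).** The set $\mathcal X$ is *prox-regular* at $\bar x\in\mathcal X$ if $\Pi$ is single-valued near $\bar x$. Such a point is a *local minimum* of $(\mathcal P)$ if $F(p)>F(\bar x)$ for all other $p\in\mathcal X$ near $\bar x$.

**Assumption 1.** The function $f$ is $\alpha$-strongly convex and $\nabla f$ is $L$-Lipschitz, with $0<\alpha<L$.

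**Assumption 2.** The unconstrained minimizer of $F$ is not in $\mathcal X$.

Throughout, Assumption 1 is in force, $\bar x$ is a local minimum, and $\bar v=-\nabla F(\bar x)$. We do not need Assumption 2, but our counterexamples satisfy it. The next assumption says that $F$ curves upward more than $\mathcal X$ bends toward $\bar v$.

**Assumption 3 (Curvature).** There are a quadratic form $Q$ on $\mathbf E$ and numbers $\sigma\in(0,\alpha]$ and $\delta>0$ such that

$$\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge Q(x-x')+\sigma\|x-x'\|^2, \tag{3}$$

$$2\langle v,p'-p\rangle\le Q(p'-p) \tag{4}$$

for all $x,x'\in B(\bar x;\delta)$, all $p,p'\in\mathcal X\cap B(\bar x;\delta)$ and all $v\in N(p)\cap B(\bar v;\delta)$.

We shrink $\delta$ so that $\bar x$ is the only minimizer of $F$ on $\mathcal X\cap B(\bar x;\delta)$, and set

$$h=\beta+\max_{\|u\|=1}|Q(u)|,\quad M=2h+\frac{4h^2}{\sigma},\quad R=\frac\delta6,\quad G=\|\nabla f(\bar x)\|+\|\bar v\|+\delta .$$

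Fix any $r\in(0,R/(1+L+\beta)]$, and put

$$\gamma_{\max}=\min\Big\{\frac1{2M},\frac r{2G}\Big\},\qquad q=\Big(1-\frac{\gamma\sigma}{(1+\gamma L)^2}\Big)^{1/2}\in(0,1).$$

A solution of (2) is *local* if $x,p\in B(\bar x;\delta)$ and $v\in B(\bar v;\delta)$. The symbol $\Delta$ denotes the difference of a quantity between two solutions.

The plan is as follows. Local solutions contract. This makes the penalized minimum unique, and hence continuous in $\mu$. It then remains to check that a step taken near the fixed point is local.

**Proposition 1 (Contraction).** *Let Assumption 3 hold and let $0<\gamma,\mu\le 1/(2M)$. Any two local solutions of (2) satisfy $\|\Delta z^+\|\le q\|\Delta z\|$.*

*Proof.* See Appendix A.1.

**Proposition 2 (The path of minima).** *Under Assumption 3 there is $\mu_{\max}\in(0,\gamma_{\max}]$ such that, for $0<\mu\le\mu_{\max}$, the ball $B(\bar x;2r)$ contains exactly one $\mu$-stationary point $x_\mu$. This point is the only local minimum of $\Phi_\mu$ in that ball, it lies in $B(\bar x;r/2)$, and its solution of (2) is local. With $x_0=\bar x$, the map $\mu\mapsto x_\mu$ is continuous on $[0,\mu_{\max}]$.*

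*Proof.* See Appendix A.2.

Put $z_\mu=x_\mu+\gamma\nabla f(x_\mu)$. As in [1], an *$\epsilon$-approximate fixed point* of $\mathbb T_\mu$ is a point $z$ within distance $\epsilon$ of both $\mathbb T_\mu(z)$ and $z_\mu$.

**Theorem 1 (Convergence of NExOS).** *Let Assumptions 1 and 3 hold, and let $0<\gamma\le\gamma_{\max}$.*

*(i) For $0<\mu\le\mu_{\max}$, the only fixed point of $\mathbb T_\mu$ in $B(\bar x;r)$ is $z_\mu$, and the only local minimum of $\Phi_\mu$ there is $x_\mu=\operatorname{prox}_{\gamma f}(z_\mu)$.*

*(ii) For such $\mu$, every run with $\|z^0-z_\mu\|\le\gamma R$ satisfies*
$$\|z^n-z_\mu\|\le q^n\|z^0-z_\mu\|,\qquad \|x^{n+1}-x_\mu\|,\ \|y^{n+1}-x_\mu\|\le3q^n\|z^0-z_\mu\|.$$

*(iii) For each $\epsilon\in[0,\gamma R)$ there is $\tau>0$ such that (C) holds, with $r_{\max}=r$, for all $\mu_{\rm init}\le\mu_{\max}$ and $\rho\in(0,1)$ with $(1-\rho)\mu_{\rm init}\le\tau$.*

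*(iv) If $\mathcal X\cap B(\bar x;\delta)$ is convex and $Q=0$, the bounds in (ii) hold for every $z^0\in B(\bar x;r)$. In particular, $\rho$ is then unrestricted.*

*Proof.* See Appendix A.3.

**Remark 1 (The thresholds of [1]).** In [1], $\eta'>1$ is some number with $\|x_\mu-\bar x\|<r_{\max}/\eta'$ for all $\mu\le\mu_{\max}$, and the parameters satisfy
$$\gamma<\frac{(1-1/\eta')\,r_{\max}}{\sup_{B(\bar x;r_{\max})}\|\nabla f\|},\qquad \epsilon<\bar\epsilon\le(1-\kappa')r_{\max}, \tag{5}$$
where $\kappa'$ is the contraction factor. Take $r_{\max}=r$. By Proposition 2, every $\eta'\in(1,2)$ is admissible. For $\eta'$ close to $1$, the first inequality gives $\gamma\le\gamma_{\max}$. Both our factor $q$ and the factor $\kappa'\ge1/(1+\gamma\alpha)$ of [1] are at least $1-\gamma\alpha$. With either one, the second inequality gives $\epsilon<\gamma\alpha r<\gamma R$. Thus Theorem 1 covers the parameter ranges of [1].

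We now describe when Assumption 3 holds. Call $\mathcal X$ *locally convex* at $\bar x$ if its intersection with some ball about $\bar x$ is convex.

**Proposition 3 (Scope of Assumption 3).**

*(i) There is a ball about $\bar x$ on which $\Phi_\mu$ is convex for all small $\mu$ if and only if $\mathcal X$ is locally convex at $\bar x$. In that case Assumption 3 holds with $Q=0$ and $\sigma=\alpha$.*

*(ii) Assumption 3 also holds if $f$ is $C^2$ near $\bar x$ and there are $s,\delta>0$ such that, for all $p,p',v$ as in (4),*
$$F(p')\ge F(p)+\langle\nabla F(p)+v,p'-p\rangle+\tfrac s2\|p'-p\|^2. \tag{6}$$

*Proof.* See Appendix B.1.

By (i), all of Theorem 1 applies whenever the constants in [1, Theorem 1] exist. Inequality (6) is uniform quadratic growth. For $C^2$ losses it is known to hold at every tilt-stable local minimum; see [6, Theorems 2.7 and 2.13]. We do not use that fact.

## 4 Sparse and low-rank problems

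### 4.1 Sparsity constraints

For sparse problems, the hypotheses of [1] need no addition.

**Proposition 4 (Sparse sets).** *Let $\mathcal X=\mathcal C\cap\{x\in\mathbf R^m:\operatorname{card}(x)\le k\}$, where $\mathcal C$ is closed and convex. If $\mathcal X$ is prox-regular at $\bar x$, then it is locally convex at $\bar x$.*

*Proof.* See Appendix B.2.

### 4.2 Rank constraints

Let $\mathcal X=\mathcal C\cap\{x:\operatorname{rank}x\le k\}$, and let $\bar x$ have rank $k$ and lie in the interior of $\mathcal C$. Near $\bar x$, the set $\mathcal X$ is the zero set of a smooth map $g$ with surjective derivative, namely a Schur complement. There is therefore a multiplier $\bar\lambda$ with $\bar v=Dg(\bar x)^*\bar\lambda$. The usual second-order sufficient condition is enough for convergence.

**Proposition 5 (Nondegenerate minima).** *In this setting, suppose that $f$ is $C^2$ near $\bar x$ and that the Hessian of $F+\langle\bar\lambda,g\rangle$ at $\bar x$ is positive definite on $\ker Dg(\bar x)$. Then Assumption 3 holds.*

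*Proof.* See Appendix B.3.

Strict minimality is not enough. On matrices $x=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, take $\beta=1/4$ and

$$\begin{gathered}\mathcal X=\{x:\operatorname{rank}x\le1,\ \|x\|_2\le2\},\\ F(x)=2(a-1)^2+\tfrac12(b^2+c^2)+\tfrac w2\big(d-\tfrac1w\big)^2,\qquad w\in\{\tfrac12,1\}.\end{gathered}\tag{7}$$

Then $f=F-\frac18\|\cdot\|^2$ is a quadratic with $\alpha=w-\frac14$ and $L=\frac{15}4$. Up to an additive constant, (7) is an instance of the affine rank minimization problem (RM) of [1].

**Theorem 2 (Failure of (C) under the original hypotheses).** *Both instances of (7) satisfy Assumptions 1 and 2. Their unique global minimum is $\bar x=\operatorname{diag}(1,0)$, and $\mathcal X$ is prox-regular there.*

*(i) For $w=\frac12$, every ball about $\bar x$ contains two distinct global minima of $\Phi_\mu$ for all small $\mu$.*

*(ii) For $w=1$, let $0<\gamma<\frac43$, $x_\mu=\operatorname{diag}(1,\frac\mu{1+\mu})$ and $z_\mu=x_\mu+\gamma\nabla f(x_\mu)$. Then $z_\mu$ is a fixed point of $\mathbb T_\mu$. For all $\mu,\epsilon>0$ and $\rho\in(0,1)$, some $\epsilon$-approximate fixed point of $\mathbb T_\mu$ starts a run for $\rho\mu$ that does not converge linearly to $z_{\rho\mu}$.*

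*Proof.* See Appendix B.4.

Part (ii) includes every $\gamma$ allowed by (5). Indeed, strong convexity gives $\sup_{B(\bar x;r_{\max})}\|\nabla f\|\ge\alpha r_{\max}$, so (5) forces $\gamma<1/\alpha=\frac43$. It also puts $z_\mu$ in $B(\bar x;r_{\max})$ for small $\mu$. So both the uniqueness and the linear rate in (C) can fail, however the constants are chosen.

## 5 Conclusion

The convergence of NExOS follows from comparing two solutions of (2), and convexity of the penalized objective plays no role. The theorem of [1] holds for all locally convex instances, and hence for sparse problems. For rank constraints it needs a further hypothesis, and Assumption 3 suffices. We do not claim that this assumption is necessary in every instance.

## References

1. S. Das Gupta, B. Stellato, B. P. G. Van Parys. Exterior-point optimization for sparse and low-rank optimization. *J. Optim. Theory Appl.* 202 (2024), 795–833. arXiv:2011.04552.
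2. H. H. Bauschke, D. Noll. On the local convergence of the Douglas–Rachford algorithm. arXiv:1401.6188.
3. M. N. Dao, H. M. Phan. Adaptive Douglas–Rachford splitting algorithm for the sum of two operators. *SIAM J. Optim.* 29 (2019). arXiv:1809.00761.
4. B. Evens, P. Pas, P. Latafat, P. Patrinos. Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. arXiv:2305.03605.
5. A. V. Fiacco, G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley, 1968.
6. H. Gfrerer. On second-order variational analysis of variational convexity of prox-regular functions. arXiv:2408.13795.
7. P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* 62 (2017).
8. K. Guo, D. Han, X. Yuan. Convergence analysis of Douglas–Rachford splitting method for "strongly + weakly" convex programming. *SIAM J. Numer. Anal.* 55 (2017).
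9. R. Hesse, D. R. Luke, P. Neumann. Alternating projections and Douglas–Rachford for sparse affine feasibility. arXiv:1307.2009.
10. G. Li, T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. arXiv:1409.8444.
11. P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16 (1979).
12. R. A. Poliquin, R. T. Rockafellar. Prox-regular functions in variational analysis. *Trans. Amer. Math. Soc.* 348 (1996), 1805–1838.
13. R. A. Poliquin, R. T. Rockafellar. Tilt stability of a local minimum. *SIAM J. Optim.* 8 (1998).
14. R. A. Poliquin, R. T. Rockafellar, L. Thibault. Local differentiability of distance functions. *Trans. Amer. Math. Soc.* 352 (2000), 5231–5249.
15. R. T. Rockafellar. Variational convexity and the local monotonicity of subgradient mappings. *Vietnam J. Math.* 47 (2019).
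16. A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. arXiv:1709.05747.
17. X. Xie, L. Yang, Q. Li. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751.

## Appendix A. Proof of the convergence theorem

Since $\nabla f$ is monotone and $L$-Lipschitz, the relation $z=x+\gamma\nabla f(x)$ gives

$$\|\Delta x\|\le\|\Delta z\|\le(1+\gamma L)\|\Delta x\|,\qquad \|2\Delta x-\Delta z\|\le\|\Delta z\|. \tag{8}$$

### A.1 Proof of Proposition 1

Put $u=\gamma\Delta\nabla f(x)$. By (2), $\Delta z=\Delta x+u$ and $\Delta z^+=\Delta y+u$, while $\Delta x-\Delta y-u=\gamma(\beta\Delta y+\Delta v)$. Expanding, and using $\Delta y=\Delta p+\mu\Delta v$, we get

$$\begin{aligned}\|\Delta z\|^2-\|\Delta z^+\|^2&=\|\Delta x-\Delta y\|^2+2\langle u,\Delta x\rangle+2\langle\Delta x-\Delta y-u,\Delta y\rangle\\&=\|\Delta x-\Delta y\|^2+2\gamma\mu\|\Delta v\|^2+2\gamma S,\end{aligned}$$

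where $S=\langle\Delta\nabla f(x),\Delta x\rangle+\beta\|\Delta y\|^2+\langle\Delta v,\Delta p\rangle$.

Adding two copies of (4) gives $\langle\Delta v,\Delta p\rangle\ge-Q(\Delta p)$. Both $\Delta y$ and $\Delta p$ are within $e:=\|\Delta x-\Delta y\|+\mu\|\Delta v\|$ of $\Delta x$. So by (3),

$$\begin{aligned}S&\ge\sigma\|\Delta x\|^2+Q(\Delta x)-Q(\Delta p)+\beta\big(\|\Delta y\|^2-\|\Delta x\|^2\big)\\&\ge\sigma\|\Delta x\|^2-2he\|\Delta x\|-he^2\ \ge\ \tfrac\sigma2\|\Delta x\|^2-\tfrac M2e^2 .\end{aligned}$$

Because $\gamma,\mu\le1/(2M)$, we have $\gamma Me^2\le\|\Delta x-\Delta y\|^2+2\gamma\mu\|\Delta v\|^2$. Hence $\|\Delta z\|^2-\|\Delta z^+\|^2\ge\gamma\sigma\|\Delta x\|^2$, and (8) finishes the proof. ∎

### A.2 Proof of Proposition 2

Let $0<\mu\le\gamma_{\max}$.

*Local minima are stationary.* Let $x$ be a local minimum of $\Phi_\mu$ and let $p\in\Pi(x)$. The function $F+\|\cdot-p\|^2/(2\mu)$ lies above $\Phi_\mu$ and equals it at $x$, so its gradient vanishes at $x$. Thus $-\nabla F(x)=(x-p)/\mu\in N(p)$.

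*Uniqueness.* A $\mu$-stationary $x\in B(\bar x;2r)$ has $\|v-\bar v\|<2(L+\beta)r<2R$ and $\|p-x\|\le\mu G\le r/2$. Its solution of (2) is therefore local. For two such points, Proposition 1 with $\gamma=\gamma_{\max}$ gives $\|\Delta z\|\le q\|\Delta z\|$, so they coincide.

*Existence.* Let $x_\mu$ minimize $\Phi_\mu$ on the closed ball $\overline B(\bar x;r)$. Then $\Phi_\mu(x_\mu)\le F(\bar x)$. As $\mu\downarrow0$, every cluster point of $x_\mu$ therefore lies in $\mathcal X$ and has $F\le F(\bar x)$, so it equals $\bar x$. Choose $\mu_{\max}\le\gamma_{\max}$ so that $x_\mu\in B(\bar x;r/2)$ for $\mu\le\mu_{\max}$. These points are interior to the ball, so they are local minima.

*Continuity.* We have just proved continuity at $0$. As $\mu\to\nu>0$, every cluster point of $x_\mu$ lies in $\overline B(\bar x;r/2)$ and minimizes $\Phi_\nu$ on $\overline B(\bar x;r)$. By uniqueness it equals $x_\nu$. ∎

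### A.3 Proof of Theorem 1

Let $v_\mu=-\nabla F(x_\mu)$ and $p_\mu=x_\mu-\mu v_\mu$. Then $\|v_\mu-\bar v\|<R$, and both $v_\mu$ and $\nabla f(x_\mu)$ have norm at most $G$. Since $\gamma G\le r/2$, the ball $B(\bar x;r)$ contains both $z_\mu$ and
$$\tilde y_\mu:=\kappa(2x_\mu-z_\mu)=x_\mu+\gamma\kappa v_\mu=p_\mu+tv_\mu .$$

Take a step (1) from a point $z$ with $\|z-z_\mu\|\le2r$, and let $\Delta$ denote differences from the stationary solution. By (8), $x,\tilde y\in B(\bar x;3r)$. Since $\bar x\in\mathcal X$, we get $\|p-\bar x\|\le2\|\tilde y-\bar x\|<6r\le\delta$. So the step is local as soon as $\|v-\bar v\|<\delta$.

**(ii)** Suppose $\|\Delta z\|\le\gamma R$, and note that $\gamma R\le r/2$. By (8), $\|\Delta\tilde y\|\le\kappa\gamma R\le tR$. Squaring $\|\tilde y-p\|\le\|\tilde y-p_\mu\|$ and applying (4) at $(p_\mu,v_\mu)$ gives
$$\|\Delta p\|^2\le2\langle tv_\mu+\Delta\tilde y,\Delta p\rangle\le th\|\Delta p\|^2+2tR\|\Delta p\|.$$
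Here $th\le h/M\le\frac12$, so $\|\Delta p\|\le4tR$. Thus $\|\Delta v\|=\|\Delta\tilde y-\Delta p\|/t\le5R$, and $\|v-\bar v\|<6R=\delta$.

Proposition 1 now gives $\|z^+-z_\mu\|\le q\|z-z_\mu\|$, and induction gives the bound on $z^n$. The other two bounds follow from (8) and $y^{n+1}=x^{n+1}+z^{n+1}-z^n$.

**(i)** Taking $z^0=z_\mu$ in (ii) shows that $z_\mu$ is a fixed point. If $z\in B(\bar x;r)$ is any fixed point, then $x=\operatorname{prox}_{\gamma f}(z)$ is $\mu$-stationary. By (8), $\|x-\bar x\|\le\|z-\bar x-\gamma\nabla f(\bar x)\|<2r$. Hence $x=x_\mu$ and $z=z_\mu$. The claim about local minima is part of Proposition 2.

**(iii)** The map $\mu\mapsto z_\mu$ is uniformly continuous on $[0,\mu_{\max}]$. Choose $\tau$ so that $|\mu-\nu|\le\tau$ implies $\|z_\mu-z_\nu\|\le\gamma R-\epsilon$. For $\mu\le\mu_{\rm init}$ we have $\mu-\rho\mu\le\tau$. Any point within $\epsilon$ of $z_\mu$ is then within $\gamma R$ of $z_{\rho\mu}$, and (i) and (ii) give (C).

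**(iv)** By convexity, (4) with $Q=0$ holds for every $v\in N(p)$. The proof of Proposition 1 uses $v\in B(\bar v;\delta)$ only to invoke (4). So the contraction holds whenever $\|z-z_\mu\|\le2r$, and this ball contains $B(\bar x;r)$. ∎

## Appendix B. Proofs of the results on scope

### B.1 Proof of Proposition 3

**(i)** Suppose that $\Phi_\mu$ is convex on a ball $B$ about $\bar x$ for all small $\mu$. Let $x$ lie on the segment between $p,p'\in\mathcal X\cap B$. Then $\Phi_\mu(x)\le\max\{F(p),F(p')\}$ for all small $\mu$, which forces $\operatorname{dist}(x,\mathcal X)=0$. So $\mathcal X\cap B$ is convex.

Conversely, let $\mathcal X\cap B(\bar x;\delta)$ be convex. On $B(\bar x;\delta/2)$, the distance to $\mathcal X$ equals the distance to this convex set, so every $\Phi_\mu$ is convex there. With $Q=0$ and $\sigma=\alpha$, inequality (3) follows from Assumption 1, and (4) is the normal inequality for a convex set.

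**(ii)** Let $H=\nabla^2F(\bar x)$, and shrink $\delta$ so that $\|\nabla^2F-H\|\le s/3$ on $B(\bar x;\delta)$. Put $Q(u)=\langle Hu,u\rangle-\frac{2s}3\|u\|^2$. Then (3) holds with $\sigma=\min\{s/3,\alpha\}$. For $u=p'-p$, inequality (6) and Taylor's formula give
$$2\langle v,u\rangle\le2\big(F(p')-F(p)-\langle\nabla F(p),u\rangle\big)-s\|u\|^2\le Q(u).\qquad∎$$

### B.2 Proof of Proposition 4

We use the following standard fact [14, Proposition 1.2 and Theorem 1.3]. If $\mathcal X$ is prox-regular at $\bar x$, there are an open ball $B$ about $\bar x$ and $K>0$ such that
$$\langle v,p'-p\rangle\le K\|v\|\,\|p'-p\|^2\quad\text{for all }p,p'\in\mathcal X\cap B,\ v\in N(p). \tag{9}$$

Shrink $B$ so that the support of each of its points contains that of $\bar x$. For $p\in\mathcal X\cap B$ and $0<s\le1$, the point $p_s=\bar x+s(p-\bar x)$ lies in $\mathcal C\cap B$ and has the same support as $p$. Hence $p_s\in\mathcal X$.

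Choose $p\in\mathcal X\cap B$ whose support $J$ has the largest size. By maximality, all points of $\mathcal X$ near $p_s$ have support $J$. So the coordinate vectors $\pm e_j$ lie in $N(p_s)$ for $j\notin J$. For any $p'\in\mathcal X\cap B$, applying (9) to $p_s$ and $p'_s$ gives $s|p'_j|\le Ks^2\|p'-p\|^2$. Letting $s\downarrow0$ yields $p'_j=0$. Therefore
$$\mathcal X\cap B=\mathcal C\cap B\cap\{x:x_j=0\text{ for }j\notin J\},$$
which is convex. ∎

### B.3 Proof of Proposition 5

We use the classical augmented Lagrangian $A_\lambda=F+\langle\lambda,g\rangle+K\|g\|^2$. At $\bar x$, its last term adds $2K\,Dg(\bar x)^*Dg(\bar x)$ to the Hessian. So $\nabla^2A_{\bar\lambda}(\bar x)$ is positive definite for large $K$. By continuity there is $s>0$ such that $A_\lambda$ is $s$-strongly convex on a fixed ball about $\bar x$ for all $\lambda$ near $\bar\lambda$.

For $p\in\mathcal X$ near $\bar x$, each $v\in N(p)$ has the form $Dg(p)^*\lambda$, and $\lambda\to\bar\lambda$ as $(p,v)\to(\bar x,\bar v)$. We have $A_\lambda=F$ on $\mathcal X$ and $\nabla A_\lambda(p)=\nabla F(p)+v$. The strong convexity inequality for $A_\lambda$ between $p$ and $p'$ is therefore (6), and Proposition 3(ii) applies. ∎

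### B.4 Proof of Theorem 2

The unconstrained minimizer $\operatorname{diag}(1,1/w)$ has rank two, so Assumption 2 holds. By the Eckart–Young theorem, $\Pi$ is single-valued and continuous near any matrix whose singular values are distinct and less than $2$. In particular, $\mathcal X$ is prox-regular at $\bar x$.

On $\mathcal X$ we have $ad=bc$, and so
$$F(x)-F(\bar x)=\Big[2(a-1)^2+(a-1)d+\tfrac w2d^2\Big]+\tfrac12(b-c)^2 .$$
The bracket is positive definite in $(a-1,d)$ because $w>\frac14$. So the right side is nonnegative, and it vanishes only if $a=1$, $d=0$ and $b=c$. In that case $bc=0$ gives $x=\bar x$.

**(i)** For $p=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, minimizing entry by entry gives
$$H_\mu(p):=\min_x\Big\{F(x)+\frac{\|x-p\|^2}{2\mu}\Big\}=\frac{2(a-1)^2}{1+4\mu}+\frac{b^2+c^2}{2+2\mu}+\frac{(d-2)^2}{4+2\mu}.$$
For small $s\ne0$, the matrix $p=\begin{pmatrix}1&s\\s&s^2\end{pmatrix}$ lies in $\mathcal X$ and
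$$H_\mu(p)-H_\mu(\bar x)=-\frac{\mu s^2}{(1+\mu)(2+\mu)}+\frac{s^4}{4+2\mu}<0 .$$
Hence $\min\Phi_\mu=\min_{\mathcal X}H_\mu<H_\mu(\bar x)$.

The global minima of $\Phi_\mu$ lie in the compact set $\{F\le F(\bar x)\}$. As in A.2, they tend to $\bar x$ as $\mu\downarrow0$. A diagonal $x$ near $\bar x$ has nearest point $p=\operatorname{diag}(x_{11},0)$, so $\Phi_\mu(x)\ge H_\mu(p)\ge H_\mu(\bar x)$. Thus for small $\mu$ no global minimum is diagonal. Changing the signs of both off-diagonal entries preserves $\Phi_\mu$ and produces a second global minimum.

**(ii)** Here $v_\mu=-\nabla F(x_\mu)=\operatorname{diag}(0,\frac1{1+\mu})$ and $x_\mu=\bar x+\mu v_\mu$. The step from $z_\mu$ has $\tilde y=\operatorname{diag}(1,\frac{\gamma\kappa+\mu}{1+\mu})$. Since $\gamma<\frac43$, we have $\gamma\kappa<1$, so $p=\bar x$ and $y=x_\mu$. Thus $z_\mu$ is a fixed point, and $\mathbb T_\mu$ is continuous near it.

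Let $\ell(x)=x_{12}+x_{21}$. Then $\ell(z_\mu)=0$, and by continuity there are $\epsilon$-approximate fixed points with $\ell>0$. It therefore suffices to show, for every $\mu>0$, that no run with $\ell(z^0)>0$ converges linearly to $z_\mu$.

*The sign of $\ell$ persists.* We have $\ell(\nabla f(x))=\frac34\ell(x)$. If $\ell(z)>0$, then
$$\ell(x)=\ell(z)/(1+\tfrac34\gamma)>0,\qquad \ell(\tilde y)=\kappa(1-\tfrac34\gamma)\ell(x)>0.$$
The reflection $(b,c)\mapsto(-c,-b)$ in $\ker\ell$ preserves singular values, and hence preserves $\mathcal X$. So $\ell(p)\ge0$, since otherwise the mirror image of $p$ would be closer to $\tilde y$. It follows that $\ell(y)>0$ and $\ell(z^+)=\ell(y)+\frac34\gamma\ell(x)>0$.

*Linear convergence is impossible.* Suppose that $z^n\to z_\mu$ linearly, meaning that the error is bounded by a decaying geometric sequence. By (2) and (8), we also have $x,y\to x_\mu$, $v\to v_\mu$ and $p\to\bar x$ linearly along the run.

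Near $\bar x$, the set $\mathcal X$ is the smooth hypersurface $\det=0$. So eventually
$$v=\lambda\begin{pmatrix}p_{22}&-p_{21}\\-p_{12}&p_{11}\end{pmatrix},\qquad\text{with }\lambda=\frac{v_{22}}{p_{11}}\to\frac1{1+\mu}\text{ linearly}.$$
Thus $\ell(v)=-\lambda\ell(p)$ and $\ell(y)=(1-\mu\lambda)\ell(p)$. Hence $\ell(v)=-\omega\ell(y)$, where $\omega=\lambda/(1-\mu\lambda)\to1$ linearly. Applying $\ell$ to the last equation of (2) gives
$$\big(1-\tfrac34\gamma\big)\ell(x)=\big(1+\tfrac14\gamma-\omega\gamma\big)\ell(y).$$
So $\ell(y)/\ell(x)\to1$ linearly, and the same is true of
$$\frac{\ell(z^+)}{\ell(z)}=1+\frac{\ell(y)/\ell(x)-1}{1+\frac34\gamma}.$$
A product of positive factors whose deviations from $1$ are summable has a positive limit. Hence $\lim_n\ell(z^n)>0$, which contradicts $\ell(z_\mu)=0$. ∎
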